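# The number of Jacobian products needed to find a feasible direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient projection method of Luo and Wang obtains a direction pointing strictly into the feasible set by solving a linear system with a constant right-hand side. We determine how far the cost of this step can be reduced when only products with the Jacobian and its transpose are counted. Suppose the $m$ active gradients are linearly independent and their matrix has singular values in a known interval $[1,\kappa]$, where $2\le\kappa\le m$. The best deterministic method needs $\Theta(\kappa\ln(2m/\kappa))$ products in the worst case. When $m/\kappa\to\infty$, it needs
$$(1+o(1))\,\ln\frac m\kappa\Big/\ln\frac{\kappa+1}{\kappa-1}$$
products. Krylov methods on the normal equations do not attain this bound: for $\kappa=m^a$ with $0<a<1$, they lose the factor $1/(1-a)$ asymptotically. With at least $2m$ variables, randomized methods still need $\Omega(\kappa/\sqrt{\ln\kappa})$ products.

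**Key words.** Constrained optimization, Feasible direction, Matrix-vector products, Krylov methods, Lower complexity bound

## 1. Introduction

Let $x$ be a feasible point of the smooth problem
$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in I,\tag{1.1}$$
and let the columns of $A\in R^{n\times m}$ be the gradients of the constraints that are active, or nearly active, at $x$. To move away from a curved boundary, a feasible method needs an *inward direction*, that is, a vector $s$ with
$$A^Ts<0\quad\text{componentwise}.\tag{1.2}$$
Zoutendijk's method [2] finds one by linear programming, and QP-free methods such as [3] find one from linear systems. Luo and Wang [1] aim to lower the work per iteration of Rosen's method [4]. Under linear independence, they compute a single projection matrix. They then obtain (1.2) from their system (2.8), whose right-hand side is a multiple of $e=(1,\dots,1)^T$.

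Condition (1.2) asks for much less than an equation, since any negative right-hand side will do. One may therefore hope for a further saving. We measure the work by the number of products $Ay$ and $A^Tx$, which are the operations supplied by automatic differentiation. Forming $A$, as in [1], takes $m$ products.

For equations with the Euclidean residual, the optimality of Krylov methods among deterministic methods is classical ([5]-[6]). Dereziński, Epperly and Meyer [7] proved that randomized methods also need $\Omega(\kappa\ln(1/\varepsilon))$ products for relative residual $\varepsilon$, where $\kappa$ is the condition number. These bounds do not cover (1.2), because an inward direction need not approximately solve any prescribed system.

For inequalities, Kornowski and Shamir [8] proved a deterministic lower bound $\tilde\Omega(\gamma^{-2/3})$ in terms of the margin $\gamma$. Karmarkar, O'Carroll and Sidford [9] matched it up to polylogarithmic factors, and Wu and Fang [10] gave randomized lower bounds for the associated games. The hard matrices for the two-sided oracle in [8] have rank far below $m$, so they violate linear independence.

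Here we settle the linearly independent case for deterministic methods, including the leading constant. Let the singular values of $A$ lie in $[1,\kappa]$, where $1<\kappa\le m\le n$, and put
$$\rho=\frac{\kappa+1}{\kappa-1},\qquad L=\ln\frac m\kappa .$$
We prove that the optimal worst-case number $N^*$ of products satisfies
$$\frac{L-\ln(L+3)}{\ln\rho}-1\ \le\ N^*\ \le\ \frac{L}{\ln\rho}+8\kappa.\tag{1.3}$$
For large $\kappa$ the main term is about $\frac\kappa2\ln\frac m\kappa$. Thus exact feasibility has no dimension-free cost, even for $\kappa=2$. Also, for Krylov methods on the normal equations the logarithm is $\ln m$, and the improvement to $\ln(m/\kappa)$ requires leaving the Krylov space.

Several ingredients come from earlier work. Hiding a bidiagonal matrix by adaptive rotations goes back to [5]-[6], and a hidden chain starting at $e$ is used in [8], with Gaussian steps. Our chain moves toward sparse vertices of a polytope, which keeps a certificate positive while its norm grows at the exact Chebyshev rate. The exponent $2/3$ in Lemma 3.2 is that of [9], whose algorithm performs the same task with additional polylogarithmic factors. We avoid those factors by freezing coordinates, a device from discrepancy theory [11]. The randomized bound follows the hidden Gaussian matrix and rank testing arguments of [12]-[13].

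Section 2 states the model and the algorithm, and Section 3 bounds its cost. Section 4 contains the lower bound. Krylov methods and randomized methods are treated in Section 5, and Section 6 lists what remains open.

## 2. Description of Algorithm

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for the coordinate vectors, and $G=A^TA$. The following assumptions define the model.

**H 2.1.** *The numbers $n\ge m$ and $\kappa>1$ are known, and all $m$ singular values of $A\in R^{n\times m}$ lie in $[1,\kappa]$.*

**H 2.2.** *A method learns about $A$ only through adaptively chosen products $Ay$ or $A^Tx$. Each product costs one unit. All other computation is exact and is not counted.*

Up to scaling, H 2.1 is a quantitative form of the linear independence assumption of [1]. The case $n=m$ covers the square block of the Jacobian used there.

**Definition 2.1.** *$N^*=N^*(n,m,\kappa)$ is the least $N$ such that some deterministic method returns an inward direction after at most $N$ products, for every $A$ satisfying H 2.1.*

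We will use the inequalities
$$\frac2\kappa\le\ln\rho\le\frac2{\kappa-1}\tag{2.1}$$
and two standard facts. The first is the Chebyshev bound (see [14]), and the second is linear programming duality.

**Lemma 2.1.** *1) For each integer $\ell\ge0$ there is a polynomial $T_\ell$ of degree at most $\ell$ with $T_\ell(0)=1$ and $|T_\ell|\le2\rho^{-\ell}$ on $[1,\kappa^2]$.*

*2) For $r\in R^m$ and a subspace $W\subseteq R^m$,*
$$\min_{w\in W}\|r-w\|_\infty=\max\{r^Tp:\ \|p\|_1\le1,\ p\perp W\}.$$

Given $b\in R^m$, the algorithm below finds $s$ with $\|A^Ts-b\|_\infty<1$. For $b=-e$ this implies (1.2).

**Algorithm:**

**Step 1** *Chebyshev phase.* Let $\ell\ge0$ be the least integer with $16\|b\|^2\le\kappa\rho^{2\ell}$, and write $T_\ell(\lambda)=1-\lambda\varphi(\lambda)$. With $2\ell$ products compute
$$s^0=A\varphi(G)b,\qquad r=b-A^Ts^0=T_\ell(G)b.$$
Set $V_1=\{0\}\subseteq R^m$, $\sigma_0=0$ and $t=1$.

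**Step 2** *Stopping test.* Let
$$P_t=\{p\in R^m:\ \|p\|_1\le1,\ r^Tp\ge1,\ p\perp GV_t\}.$$
If $P_t$ is empty, use Lemma 2.1 to choose $z\in V_t$ with $\|r-Gz\|_\infty<1$, return $s=s^0+Az$, and STOP.

**Step 3** *Nearest certificate.* Let $\Pi_t$ be the orthogonal projector onto $V_t^\perp$. Choose $p_t\in P_t$ minimizing $\|\Pi_tp\|$, and put
$$d_t=\|\Pi_tp_t\|,\qquad w_t=\Pi_tp_t/d_t,\qquad \sigma_t=\sigma_{t-1}+w_t.$$

**Step 4** *Update.* Let
$$V_{t+1}=V_t+\operatorname{span}\{w_t\}+\operatorname{span}\{e_j:\ |(\sigma_t)_j|\ge1\}.$$
Extend the basis of $V_t$ to one of $V_{t+1}$, and compute $Av$ and $Gv$ for each new basis vector $v$. Increase $t$ by one and return to Step 2.

**Remark 1.** Steps 2 and 3 need no products, because $A$ and $G$ are known on $V_t$. They consist of linear and convex quadratic programs with known data.

**Remark 2.** The number $d_t$ is positive. Otherwise $p_t\in V_t$, so $p_t^TGp_t=0$ and $p_t=0$, which contradicts $r^Tp_t\ge1$.

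## 3. Complexity of Algorithm

The distances $d_t$ have a bounded sum, while conjugacy prevents many of them from being small. Together these facts limit the number of passes.

**Lemma 3.1.** *If Step 3 is executed for $t=1,\dots,k$, then*
$$\dim V_{k+1}\le2k,\qquad\sum_{t=1}^kd_t\le2.$$

**Proof.** Since $w_t\perp V_t$ and $w_t\in V_{t+1}$, the vectors $w_t$ are orthonormal. Hence $\|\sigma_k\|^2=k$.

Once $|(\sigma_t)_j|\ge1$, we have $e_j\in V_{t+1}$, so the $j$th coordinate of every later $w_i$ is zero. That coordinate of $\sigma$ never changes again. It follows that at most $\|\sigma_k\|^2=k$ coordinate vectors are added, which gives the first claim. A coordinate changes by at most one in each pass, so it also follows that $\|\sigma_k\|_\infty\le2$.

The vector $\Pi_tp_t$ is the point of least norm in the convex set $\Pi_tP_t$. Therefore $w_t^Tp\ge d_t$ for all $p\in P_t$. The sets $P_t$ decrease, so $p_k\in P_t$ for $t\le k$. Summing gives
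$$\sum_{t=1}^kd_t\le\sigma_k^Tp_k\le\|\sigma_k\|_\infty\|p_k\|_1\le2.\qquad∎$$

**Lemma 3.2.** *Under H 2.1, Step 3 is executed at most $(2\kappa\|r\|)^{2/3}$ times.*

**Proof.** Suppose it is executed for $t=1,\dots,k$. If $i<t$, then $p_i\in V_t$ and $p_t\perp GV_t$. So the nonzero vectors $Ap_1,\dots,Ap_k$ are mutually orthogonal. Since $p_t-\Pi_tp_t\in V_t$, we also have
$$\|Ap_t\|^2=(Ap_t)^TA\Pi_tp_t\le\kappa d_t\|Ap_t\|,$$
so $\|Ap_t\|\le\kappa d_t$.

Put $\bar s=AG^{-1}r$. Then $\|\bar s\|\le\|r\|$ and $\bar s^TAp_t=r^Tp_t\ge1$. Bessel's inequality, the convexity of $d\mapsto d^{-2}$ and Lemma 3.1 give
$$\|r\|^2\ge\sum_{t=1}^k\frac1{\|Ap_t\|^2}\ge\frac1{\kappa^2}\sum_{t=1}^k\frac1{d_t^2}\ge\frac{k^3}{4\kappa^2}.\qquad∎$$

**Theorem 3.3.** *Let H 2.1 and H 2.2 hold. For any $b\ne0$ and $\varepsilon>0$, a vector $s$ in the range of $A$ with $\|A^Ts-b\|_\infty<\varepsilon$ can be found deterministically with at most*
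$$\frac1{\ln\rho}\max\Big\{0,\ \ln\frac{\|b\|^2}{\kappa\varepsilon^2}\Big\}+8\kappa$$
*products.*

**Proof.** By scaling $b$ we may take $\varepsilon=1$. The choice of $\ell$ and (2.1) give
$$2\ell\le\frac{\max\{0,\ln(\|b\|^2/\kappa)\}}{\ln\rho}+\frac\kappa2\ln16+2,$$
and the last two terms add up to less than $4\kappa$.

Lemma 2.1 gives $\|r\|^2\le\kappa/4$. By Lemma 3.2, Step 3 is executed at most $\kappa$ times. By Lemma 3.1, the final subspace has dimension at most $2\kappa$. Hence Step 4 uses at most $4\kappa$ products in total. ∎

With $b=-e$ and $\varepsilon=1/2$ we get $A^Ts<-e/2$ and $\|s\|\le\frac32\sqrt m$, using at most $L/\ln\rho+9\kappa$ products when $\kappa\le m$. So a direction that is uniformly inward, as a line search requires, has the same leading cost.

## 4. Optimality of Algorithm

If $p>0$ and $p^TA^Ts=0$, then $s$ is not inward. We answer the products of an arbitrary method in such a way that this certificate exists for its output.

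Put $\alpha=(\kappa+1)/2$ and $\beta=(\kappa-1)/2$, so that $\rho=\alpha/\beta$ and $\alpha^2-\beta^2=\kappa$. Let $B\in R^{k\times k}$ be upper bidiagonal, with diagonal $(\sqrt\kappa,\alpha,\dots,\alpha)$ and every superdiagonal entry equal to $-\beta$. Define $c\in R^k$ by
$$c_1=1,\qquad c_i=\frac{\sqrt\kappa}{\beta}\rho^{\,i-2}\quad(2\le i\le k).$$

**Lemma 4.1.** *The singular values of $B$ lie in $[1,\kappa]$. The first $k-1$ entries of $Bc$ vanish, and $c_1^2+\dots+c_i^2=\rho^{2(i-1)}$ for $i\le k$.*

**Proof.** The case $k=1$ is clear. For $k\ge2$, the matrix $BB^T$ is tridiagonal with off-diagonal entries $-\alpha\beta$. Its first and last diagonal entries are $\alpha^2$, and the others are $\alpha^2+\beta^2$. By Gershgorin's theorem its eigenvalues lie in $[(\alpha-\beta)^2,(\alpha+\beta)^2]=[1,\kappa^2]$.

The claim about $Bc$ follows by substitution. The last claim follows from $c_2^2=\rho^2-1$ by summing a geometric series. ∎

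Let $v_1,\dots,v_k\in R^m$ and $u_1,\dots,u_k\in R^n$ be orthonormal systems. Let $\Theta$ vanish on the $v_i$ and map $\{v_1,\dots,v_k\}^\perp$ isometrically into $\{u_1,\dots,u_k\}^\perp$. Define
$$A=\sum_{i,j}B_{ij}u_iv_j^T+\Theta,\qquad p=\sum_ic_iv_i.\tag{4.1}$$
By Lemma 4.1, $A$ satisfies H 2.1 and $Ap$ is a multiple of $u_k$. With $u_0=0$ and $v_{k+1}=0$,
$$Av_i=B_{ii}u_i-\beta u_{i-1},\qquad A^Tu_i=B_{ii}v_i-\beta v_{i+1}.\tag{4.2}$$

The next lemma will keep $p$ positive while the $v_i$ are chosen.

**Lemma 4.2.** *Let $V\subseteq R^m$ be a subspace of dimension at most $D$ that contains $e$ and a vector $h>0$. If $\|h\|<R<e^Th/\sqrt D$, then there is $h'>0$ with $h'-h\perp V$ and $\|h'\|=R$.*

**Proof.** The set $\{y\ge0:\ y-h\perp V\}$ is a nonempty polytope on which $e^Ty=e^Th$. It is defined by nonnegativity and at most $D$ equations, so a vertex $\bar y$ has at most $D$ nonzero entries. By the Cauchy–Schwarz inequality,
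$$\|\bar y\|\ge e^Th/\sqrt D>R.$$
Hence some point of the open segment from $h$ to $\bar y$ has norm $R$. Every point of that segment is positive. ∎

**Lemma 4.3.** *Let $N\ge0$ be even, let $\theta\ge1$, and put $D=3N/2+3$. Suppose*
$$D(\theta^2+\rho^N-1)<\theta^2m.\tag{4.3}$$
*For every deterministic method making at most $N$ products, there are a matrix $A$ satisfying H 2.1 and a vector $p$ such that*
$$e^Tp=\sqrt m,\qquad p+\frac{\theta-1}{\sqrt m}\,e>0,\qquad p^TA^Tx=0.$$
*The last equation holds for the output $x$ of the method and for every $x$ at which it requests $A^Tx$.*

**Proof.** Add dummy requests so that there are exactly $N$, and treat the output as request number $N+1$, of the type $A^Tx$. Put $k=N/2+1$. By (4.3), $3k=D<m$.

We build (4.1) during the run. The vectors are created in the order $v_1,u_1,v_2,u_2,\dots$, one for each request after the initial $v_1=e/\sqrt m$. We maintain subspaces $Y\subseteq R^m$ and $X\subseteq R^n$, orthogonal to the existing $v_i$ and $u_i$ respectively, and an isometry $\Theta$ from $Y$ onto $X$. Initially both subspaces are zero. We also maintain
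$$h_i:=\theta v_1+c_2v_2+\dots+c_iv_i>0$$
for every existing $v_i$. Request number $j$ is handled in three steps.

1) Suppose the request is $Ay$. If $y$ has a nonzero component orthogonal to $Y$ and to the existing $v_i$, normalize that component and add it to $Y$. Let $\Theta$ map it to a unit vector orthogonal to $X$ and to the existing $u_i$, and add this vector to $X$. For a request $A^Tx$, do the same with the two spaces exchanged.

2) If $j=2i-1$, choose a unit vector $u_i$ orthogonal to $X$ and to $u_1,\dots,u_{i-1}$. If $j=2i$, apply Lemma 4.2 with
$$V=Y+\operatorname{span}\{v_1,\dots,v_i\},\qquad h=h_i,\qquad R^2=\theta^2-1+\rho^{2i}.$$
Its hypotheses hold because $\dim V\le3i\le D$ and $e^Th_i=\theta\sqrt m$, while Lemma 4.1 and (4.3) give
$$\|h_i\|^2+c_{i+1}^2=R^2<\theta^2m/D.$$
Put $v_{i+1}=(h'-h_i)/c_{i+1}$. This is a unit vector orthogonal to $V$, and $h_{i+1}=h'>0$.

3) Answer the request. After step 1), the requested vector lies in the span of $Y$ or $X$ and of the chain vectors that existed before step 2). Its image is therefore determined by (4.2) and by $\Theta$ or $\Theta^{-1}$. Only chain vectors that now exist are involved.

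In each space at most $k+N+1<3k<m\le n$ orthonormal vectors are used, so all the choices are possible. The last request has number $2k-1$ and creates $u_k$. Extend $\Theta$ to an isometry of $\{v_1,\dots,v_k\}^\perp$ into $\{u_1,\dots,u_k\}^\perp$, and define $A$ and $p$ by (4.1). All answers agree with $A$, so the method makes the same run on $A$.

We have $e^Tp=\sqrt m$ and $p+(\theta-1)v_1=h_k>0$. Every requested $x$, including the output, lies in $X+\operatorname{span}\{u_1,\dots,u_{k-1}\}$. It is thus orthogonal to $u_k$, and hence to $Ap$. ∎

**Theorem 4.4.** *Let H 2.1 and H 2.2 hold with $1<\kappa\le m\le n$, and put*
$$N_0=\frac{L-\ln(L+3)}{\ln\rho}.$$
*Then*
$$\max\{N_0-1,\ \kappa/20\}\ \le\ N^*\ \le\ \frac L{\ln\rho}+8\kappa.$$
*Consequently, uniformly for $2\le\kappa\le m\le n$, we have $N^*=\Theta(\kappa\ln(2m/\kappa))$, and $N^*=(1+o(1))L/\ln\rho$ as $m/\kappa\to\infty$.*

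**Proof.** The upper bound is Theorem 3.3 with $b=-e$ and $\varepsilon=1$.

Let $N$ be the even number among $N^*$ and $N^*+1$. For $\theta=1$, condition (4.3) reads
$$(3N/2+3)\rho^N<m.\tag{4.4}$$
If (4.4) held, Lemma 4.3 would give $p>0$ with $p^TA^Ts=0$ for the output $s$ of an optimal method. This is impossible, so (4.4) fails.

Any $N$ with $0\le N<N_0$ satisfies (4.4). Indeed, (2.1) gives $N\le\kappa L/2$, so $3N/2+3\le\kappa(L+3)$, whereas $\rho^N<m/(\kappa(L+3))$. Hence $N^*\ge N_0-1$.

If $\kappa\ge20$, any $N\le\kappa/4$ also satisfies (4.4), because $3N/2+3\le0.525\kappa$ and $\rho^N\le\exp(10/19)<1.7$. In this case $N^*>\kappa/4-1\ge\kappa/5$. If $\kappa<20$, we use $N^*\ge1$, which holds because no vector is inward for both $A$ and $-A$.

The last statements follow from $\kappa/4\le1/\ln\rho\le\kappa/2$, valid for $\kappa\ge2$. ∎

The obstruction already affects the first move of a feasible method on a strongly convex quadratic program.

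**Corollary 4.5.** *Let $n=m$ and $1<\kappa\le m$. Fix $a\ne0$ and consider*
$$\min\ a^Tx+\tfrac12\|x\|^2\quad\text{s.t.}\quad g(x)=A^Tx\le0.$$
*Suppose a deterministic method knows the objective and makes fewer than $N_0-2$ evaluations of $g$ and Jacobian products in total. Then there is a matrix $A$ satisfying H 2.1 for which $0$ is not a KKT point, and every nonzero point that the method returns, or at which it evaluates $g$, is infeasible.*

**Proof.** Let the method first request $A^Ta$. Its number of products is then at most some even $N<N_0$, so Lemma 4.3 applies with $\theta=1$.

No $u_i$ exists when the first request arrives. Therefore $a\in X$, and $a=Ay$ for some nonzero $y\perp e$. The only solution of $a+A\lambda=0$ is $\lambda=-y$, which has a negative entry. So $0$ is not a KKT point.

Since $A$ is invertible and $p>0$, a feasible $x\ne0$ has $p^TA^Tx<0$. Lemma 4.3 excludes this for all the points in question. ∎

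The same construction bounds the accuracy to which the linear system of [1] can be solved in the maximum norm. Let $E_N$ be the infimum, over deterministic methods making at most $N$ products, of the worst value of $\|A^Ts+e\|_\infty$ under H 2.1.

**Theorem 4.6.** *If $N$ is even and $8\kappa\le N\le m/3-2$, then*
$$\min\Big\{1,\ \sqrt{\frac m{12N+24}}\;\rho^{-N/2}\Big\}\ \le\ E_N\ \le\ \rho^{4\kappa}\sqrt{\frac m\kappa}\;\rho^{-N/2}.$$
*For $\kappa\ge2$, the factor $\rho^{4\kappa}$ is bounded by an absolute constant.*

**Proof.** For the upper bound, take $\varepsilon$ in Theorem 3.3 equal to the right-hand side. The bound on $\rho^{4\kappa}$ follows from (2.1).

For the lower bound, let $D=3N/2+3\le m/2$ and $\theta=\max\{1,(2D\rho^N/m)^{1/2}\}$. Both $D\theta^2$ and $D\rho^N$ are at most $\theta^2m/2$, so (4.3) holds. The vector $p$ of Lemma 4.3 is the difference of two nonnegative vectors with sums $\theta\sqrt m$ and $(\theta-1)\sqrt m$. Thus
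$$\sqrt m=p^T(A^Ts+e)\le(2\theta-1)\sqrt m\,\|A^Ts+e\|_\infty .$$
The resulting bound $1/(2\theta-1)$ equals $1$ if $\theta=1$. Otherwise it is at least $(m/(8D))^{1/2}\rho^{-N/2}$. ∎

## 5. Krylov Methods and Randomized Methods

When applied to $A^Ts=-e$ from the zero vector and without preconditioning, LSQR, Craig's method and the Chebyshev iteration on the normal equations have their $\ell$th iterate in
$$K_\ell=\operatorname{span}\{Ae,\ AGe,\ \dots,\ AG^{\ell-1}e\}.$$
Generating this space takes $2\ell-1$ products. Let $\ell^*$ be the least $\ell$ such that $K_\ell$ contains an inward direction for every $A$ satisfying H 2.1.

**Theorem 5.1.** *For $\kappa>1$ and $n\ge m$,*
$$\min\Big\{2m,\ \frac{\ln m}{\ln\rho}\Big\}\ \le\ 2\ell^*\ \le\ \frac{\ln(4m)}{\ln\rho}+2.$$
*In particular, if $\kappa=m^a$ with fixed $a\in(0,1)$, then $(2\ell^*-1)/N^*\to1/(1-a)$ as $m\to\infty$.*

**Proof.** By Lemma 2.1, $K_\ell$ contains a vector whose residual has norm at most $2\rho^{-\ell}\sqrt m$. That vector is inward once $\rho^{2\ell}>4m$, which gives the upper bound.

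Now let $1\le\ell<m$ with $\rho^{2\ell}<m$, and put $k=\ell+1$. Lemma 4.2, with $V=\operatorname{span}\{e\}$, $D=1$ and $h=e/\sqrt m$, gives $p>0$ with $e^Tp=\sqrt m$ and $\|p\|=\rho^\ell$. The pair $(e/\sqrt m,p)$ has the same Gram matrix as the pair $(e_1,c)$ in $R^k$. Hence there are orthonormal $v_1,\dots,v_k$ with $v_1=e/\sqrt m$ and $p=\sum c_iv_i$.

Define $A$ by (4.1), with any admissible $u_i$ and $\Theta$. By (4.2), $K_\ell\subseteq\operatorname{span}\{u_1,\dots,u_\ell\}$, and this space is orthogonal to $Ap$. So $K_\ell$ contains no inward direction. The limit follows from Theorem 4.4. ∎

The construction of Section 4 depends on the requests, so it does not apply to randomized methods. For them we compare two random matrices. For $r\in\{d-1,d\}$, let $M_r=QZ$. Here $Z\in R^{r\times d}$ has independent standard normal entries, and $Q\in R^{2d\times r}$ is an independent, uniformly distributed matrix with orthonormal columns. Methods are assumed to be measurable.

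**Lemma 5.2.** *Let $d\ge4$, and let a randomized method make at most $N\le d/4$ products. The distributions of its output on $M_d$ and on $M_{d-1}$ differ by at most $\sqrt{N/d}$ in total variation.*

**Proof.** We reveal extra information so as to maintain the following description. Given everything revealed, the matrix is a known matrix plus a remainder $M$. The remainder vanishes on the orthogonal complement of a known subspace $Y$. On $Y$ it is a standard Gaussian map into a uniformly random $r'$-dimensional subspace $E$ of a known subspace $X$. Initially $Y=R^d$, $X=R^{2d}$ and $r'=r$. Only the component of a request in $Y$ or $X$ matters, and we may normalize it.

For a unit vector $y\in Y$, reveal $My=\chi u$, where $\chi>0$ and $\|u\|=1$. Reveal also $M^Tu=\chi y+\zeta$. Here $u$ is uniform on the unit sphere of $X$, $\zeta$ is standard Gaussian in $Y\cap y^\perp$, and $\chi^2$ is chi-squared with $r'$ degrees of freedom. These three quantities are independent. By rotation invariance, $(I-uu^T)M$ has the stated description with $Y\cap y^\perp$, $X\cap u^\perp$ and $r'-1$.

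For a unit vector $x\in X$, reveal its projection onto $E$, which has the form $\eta x+\sqrt{\eta(1-\eta)}\,w$. Let $u$ be this projection normalized, and reveal $\zeta=M^Tu$. Then $M^Tx=(u^Tx)\zeta$ is determined. Here $w$ is uniform on the unit sphere of $X\cap x^\perp$, $\zeta$ is standard Gaussian in $Y$, and $\eta$ is distributed as $\chi_1^2/(\chi_1^2+\chi_2^2)$, for independent chi-squared variables with $r'$ and $\dim X-r'$ degrees of freedom. Again $w,\zeta,\eta$ are independent. The remainder $(I-uu^T)M$ has the stated description with $Y$, $X\cap\{x,w\}^\perp$ and $r'-1$.

Given the same history, the two cases have the same $X$ and $Y$. They differ only in the law of $\chi$ or $\eta$. The corresponding degrees of freedom differ by one, and all of them remain at least $d/2$.

The relative entropy of two gamma laws with a common scale and shapes $\mu,\nu$ is $\ln\Gamma(\nu)-\ln\Gamma(\mu)-(\nu-\mu)(\ln\Gamma)'(\mu)$. We have $(\ln\Gamma)''(z)\le2/z$ for $z\ge1$. So this entropy is at most $1/d$ when $|\mu-\nu|=1/2$ and $\mu,\nu\ge d/4$. By data processing, each request contributes at most $2/d$. The chain rule and Pinsker's inequality complete the proof. ∎

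**Theorem 5.3.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le\kappa\le m$ and $n\ge2m$. Suppose a randomized method makes at most $N$ products and returns an inward direction with probability at least $1/2$, for every $A$ satisfying H 2.1. Then*
$$N+1\ge c_0\,\kappa/\sqrt{\ln\kappa}.$$

**Proof.** Let $d$ be the largest integer with $3000\,d\sqrt{\ln d}\le\kappa$. By decreasing $c_0$ we may assume $d\ge200$. Put
$$\bar e=e/\sqrt d\in R^d,\qquad\tau=50\sqrt{d\ln d},\qquad S=I+\tau\bar e\bar e^T.$$
Let $A_r=\operatorname{diag}(20\tau M_rS^{-1},\,I_{m-d})$, completed to $n$ rows by zeros. One product with $A_r$ or its transpose can be simulated by one with $M_r$ or its transpose. On matrices violating H 2.1, we cut the method off after $N$ products, with output $0$ if it gives none.

First let $r=d$. For a $d\times d$ standard Gaussian matrix $Z$, we have $\Pr(\|Z^{-1}\|\ge t)\le2.35\sqrt d/t$ by [15], and $\Pr(\|Z\|>3\sqrt d)\le\exp(-d/2)$ by [16]. By rotation invariance, $1/\|Z^{-T}\bar e\|$ is distributed as the distance from one column of $Z$ to the span of the others. This is the absolute value of a standard normal variable. Hence, with probability at least $0.8$,
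$$\|Z^{-1}\|\le\tau,\qquad\|Z^{-T}\bar e\|\le19,\qquad\|Z\|\le3\sqrt d.$$
On this event $\|SZ^{-1}\|\le20\tau$ and $20\tau\|ZS^{-1}\|\le60\tau\sqrt d\le\kappa$, so $A_d$ satisfies H 2.1. The method therefore succeeds on $A_d$ with probability at least $0.4$.

Next let $r=d-1$. The kernel of $Z$ is a uniformly random line, so we may regard it as spanned by a standard Gaussian vector $\xi$. With probability at least $1-2/d-0.04\ge0.95$,
$$\|\xi\|_\infty\le2\sqrt{\ln d},\qquad|\bar e^T\xi|\ge0.05.$$
On this event all entries $(S\xi)_j=\xi_j+50\sqrt{\ln d}\;\bar e^T\xi$ have the same strict sign. Then $A_{d-1}$ has a nonzero nonnegative null vector, and no inward direction exists. The method succeeds on $A_{d-1}$ with probability at most $0.05$.

Success can be checked with one more product. By Lemma 5.2, either $N+1>d/4$ or $\sqrt{(N+1)/d}\ge0.35$. In both cases $N+1\ge d/9$. Finally, $d$ is at least a constant multiple of $\kappa/\sqrt{\ln\kappa}$. ∎

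## 6. Conclusion

Under linear independence with $2\le\kappa\le m$, the inward direction used in [1] has deterministic worst-case cost $\Theta(\kappa\ln(2m/\kappa))$ Jacobian products, and the leading constant is determined as $m/\kappa\to\infty$. Chebyshev iteration followed by $O(\kappa)$ adaptively chosen products attains this cost. Krylov methods on the normal equations alone do not attain it when $\kappa=m^a$ with $0<a<1$.

These results count products only. The algorithm solves auxiliary convex programs, its guarantee improves on the Krylov bound only for very large $\kappa$, and we have not tested it numerically.

Two gaps remain. The bounds in (1.3) differ by $O(\kappa\ln(L+3))$. Also, Theorem 5.3 limits the gain from randomization to a factor $O(\sqrt{\ln\kappa}\,\ln(2m/\kappa))$ when $n\ge2m$, but it does not decide whether randomized methods can avoid the growth with $m$.
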